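# Large deviations of nearest neighbor estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Sanov theorem for the $k$-nearest neighbor regression estimate, with responses in $[-1,1]$ and with ties averaged. It holds for every distribution on every complete separable metric space, and its error terms depend on $k$ alone. Three consequences follow when $k\to\infty$ and $k/n\to0$. First, in any such space weak universal consistency implies exponential, and hence strong, universal consistency. Second, for covariates with a density on $\mathbb R^d$ and deviations $\varepsilon\le1/35$, we find the exact worst-case exponents of the $L_1$ error and of the excess classification risk. They depend neither on the dimension nor on the norm, and no universally consistent method has better ones. Third, without a density and for $\varepsilon\le1/6$, the worst-case exponents equal $\varepsilon^2/N$ up to absolute constants, where $N$ is the strict kissing number of the norm.

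*MSC:* 62G08; 62H30; 60F10

*Keywords:* Large deviations; Nearest neighbors; $L_1$ error; I-divergence; Bahadur efficiency; Universal consistency

## 1. Introduction

This paper is about the probability that a nearest neighbor estimate makes a large error. Let $(S,\rho)$ be a complete separable metric space, and let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with law $P$ on $S\times[-1,1]$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E(Y\mid X=x)$.

The *$k$-nearest neighbor estimate* $m_n(z)$ is the mean response of the $k$ sample points closest to $z$. Points tied at the $k$th distance share the remaining weight equally, as in Stone (1977). The *$L_1$ error* is

$$J_n=\|m_n-m\|=\int|m_n-m|\,d\mu .$$

If $Y=\pm1$, the *$k$-nearest neighbor rule* predicts the sign of $m_n$. Its conditional error probability $L_n$ and the Bayes error $L^*$ satisfy

$$L_n-L^*\le\int|m|\,1\{m\,m_n\le0\}\,d\mu\le J_n.\tag{1}$$

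In all limit statements $k=k_n$ is a fixed sequence with

$$k_n\to\infty,\qquad a_n=k_n/n\to0.\tag{2}$$

We study the *inaccuracy rates*

$$e(P,\varepsilon)=\liminf_n-\frac1n\log\mathbf P\{J_n>\varepsilon\},\qquad e^*(P,\varepsilon)=\liminf_n-\frac1n\log\mathbf P\{L_n-L^*>\varepsilon\}.$$

Whenever $e^*$ appears it is understood that $Y=\pm1$. By (1), $e^*\ge e$.

The benchmark for such rates is Bahadur's bound (Bahadur, 1971; Kester and Kallenberg, 1986). Let $I$ denote the I-divergence. Throughout, $Q$ is another law on $S\times[-1,1]$, with marginal $\nu$ and regression function $m_Q$. For any event $E$, data processing gives

$$Q^n(E)\log\frac1{P^n(E)}\le nI(Q,P)+\log2.\tag{3}$$

If $\nu$ is equivalent to $\mu$ and $\|m_Q-m\|>\varepsilon$, an estimate that is consistent under $Q$ has $Q^n\{J_n>\varepsilon\}\to1$. Every universally consistent estimate therefore satisfies

$$\limsup_n-\frac1n\log\mathbf P\{J_n>\varepsilon\}\le b(P,\varepsilon):=\inf\{I(Q,P):\ \nu\sim\mu,\ \|m_Q-m\|>\varepsilon\}.\tag{4}$$

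Let $D(q\|m)$ be the I-divergence between the laws on $\{-1,1\}$ with means $q$ and $m$, and put

$$g(\varepsilon)=\inf\{D(q\|m):\ |q-m|=\varepsilon\}.$$

Beirlant et al. (2001) showed that, for suitable partitions, $g(\varepsilon)$ is the exact $L_1$ inaccuracy rate of the histogram density estimate, whatever the density. Their proof counts the types on a fixed partition. Nearest neighborhoods overlap and depend on the data, and $k$ may grow arbitrarily slowly, so this count is not available here.

The classical result for the Euclidean norm on $\mathbb R^d$ and a marginal with a density is

$$e^*(P,\varepsilon)\ge\frac{\varepsilon^2}{72\gamma_d^2},\tag{5}$$

where $\gamma_d\ge2^{(1+o(1))d}$ is the number of cones of angle $\pi/6$ needed to cover $\mathbb R^d$ (Devroye and Györfi, 1985; Zhao, 1987; Theorem 11.1 in Devroye et al., 1996). Devroye et al. (1994) obtained exponential convergence for all marginals on $\mathbb R^d$, using randomized tie-breaking. In metric spaces of $\sigma$-finite Nagata dimension, weak universal consistency is known (Cérou and Guyader, 2006; Collins et al., 2020). Kumari and Pestov (2024) proved strong consistency there in the absence of ties, and with ties in dimension zero.

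Section 2 reduces the large deviations of $m_n$ to the minimization of an I-divergence. Section 3 deduces that weak universal consistency is always exponential. Section 4 shows that, with a density and $\varepsilon\le1/35$, the right side of (5) can be replaced by the optimal value $-\frac12\log(1-\varepsilon^2)$, and that the worst-case rate of $J_n$ is again $g(\varepsilon)$. Section 5 shows that for singular marginals an exponential dependence on $d$ does occur, and determines its order.

## 2. A Sanov theorem

A *soft ball* centered at $z$ is a function

$$\chi(x)=1\{\rho(z,x)<r\}+\theta\,1\{\rho(z,x)=r\},\qquad r\ge0,\ 0\le\theta\le1.$$

For $0<a<1$ there is a soft ball $\chi_{\nu,a}(z,\cdot)$ with $\nu$-integral $a$, and it is unique $\nu$-a.e. Define

$$m_{Q,a}(z)=\frac1a\int\chi_{\nu,a}(z,x)\,y\;Q(dx,dy).$$

When $Q$ is the empirical measure and $a=k/n$, this is $m_n(z)$.

Two soft balls with the same center are ordered pointwise. Hence, for every soft ball $\chi$ centered at $z$ and every $|c|\le1$,

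$$\Big|a\,(m_{Q,a}(z)-c)-\int\chi(x)(y-c)\,dQ\Big|\le(1+|c|)\Big|a-\int\chi\,d\nu\Big|.\tag{6}$$

For $\Gamma\subset L_1(\mu)$, let $\Gamma^\delta$ be its open $\delta$-neighborhood, and put

$$I_a(\Gamma)=\inf\{I(Q,P):\ m_{Q,a}\in\Gamma\}.$$

**Theorem 1.** *Let $0<\delta<1$, $10^4\delta^{-5}\le k\le n/2$ and $a=k/n$. For every $P$ and every Borel set $\Gamma\subset L_1(\mu)$,*

$$\mathbf P\{m_n\in\Gamma\}\le\exp\{-(1-\delta)\,nI_a(\Gamma^\delta)\},\tag{7}$$

$$\mathbf P\{m_n\in\Gamma^\delta\}\ge\exp\Big\{-\frac{nI_a(\Gamma)+\log2}{1-\delta}\Big\}.\tag{8}$$

We condition on the rare event, as in Csiszár (1984), and then reveal a small part of the sample. The second step is related to the pinning argument of Montanari (2008). The conclusion is a mean-field formula in the sense of Chatterjee and Dembo (2016). The following lemma takes the place of counting types.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be exchangeable, $a=k/n\le1/2$ and $1\le j\le n/2$. Let $Q$ be the conditional law of $Z_n$ given $Z_1,\dots,Z_j$. Then for every $z$,*

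$$\mathbf E|m_n(z)-m_{Q,a}(z)|\le23\,(aj)^{-1/2}.$$

*The same bound holds if ties are broken uniformly at random.*

**Proof.** Put $\eta=(aj)^{-1/2}$. We may assume $aj\ge2$, since otherwise the bound is trivial. Attach independent uniform variables $V_i$ to the sample points, and order the points lexicographically by $(\rho(z,X_i),V_i)$. The ranks form a uniform permutation, independent of the unordered extended sample.

Let $m_n'$ be the mean response of the first $k$ points in this order. Since $m_n(z)=\mathbf E(m_n'\mid Z_1,\dots,Z_n)$, it suffices by Jensen's inequality to prove the bound for $m_n'$.

Call the points with indices $1,\dots,j$ *marked*. Put $s=\lfloor a(j+1)\rfloor$, so that $aj/2\le s<j$ and $|s-aj|\le1$. Let $B$ be the set of all $(x,v)$ that strictly precede the $(s+1)$st marked point in the order. It contains $s$ marked points, whose mean response we call $c$, and a random number $R$ of unmarked points. Let $\Sigma$ be the sum of $Y_i-c$ over all $s+R$ points of $B$. The marked points contribute zero to $\Sigma$.

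The law of $R$ is the same as for a sample of independent uniform variables. Thus it is a binomial $(n-j,U)$ mixture, where $U$ is beta $(s+1,j-s)$. The mean $u=(s+1)/(j+1)$ of $U$ satisfies $|u-a|\le1/j$ and $u\le2a$. The variance of $R/(n-j)$ is at most $u/(j+2)+u/(n-j)\le4a/j$. Consequently

$$\mathbf E\Big|\frac R{n-j}-a\Big|\le3a\eta,\qquad\mathbf E|s+R-k|\le4k\eta,\qquad\mathbf E(s+R)\le un\le2k.$$

Given $R$ and the unordered sample, the marked points of $B$ are a simple random sample of size $s$ from the points of $B$. Therefore

$$\mathbf E|\Sigma|\le\mathbf E(s+R)/\sqrt s\le3k\eta.$$

Since $|k(m_n'-c)-\Sigma|\le2|s+R-k|$, we obtain $\mathbf E|m_n'-c|\le11\eta$.

Let $\mathcal F$ be generated by $(Z_i,V_i)$, $i\le j$. Both $c$ and the soft ball $\chi(x)=\int_0^11_B(x,v)\,dv$ are $\mathcal F$-measurable. Given $\mathcal F$, each unmarked pair $(Z_i,V_i)$ has law $Q\times\text{uniform}$. Hence

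$$\int\chi(x)(y-c)\,dQ=\frac{\mathbf E(\Sigma\mid\mathcal F)}{n-j},\qquad\int\chi\,d\nu=\frac{\mathbf E(R\mid\mathcal F)}{n-j}.$$

Now (6) gives $\mathbf E|m_{Q,a}(z)-c|\le6\eta+6\eta$. Adding the two bounds proves the lemma. □

**Proof of Theorem 1.** Take $j=\lfloor\delta n/2\rfloor$, so that $aj\ge\delta k/4\ge2500\,\delta^{-4}$. Integrate Lemma 1 over $z$ and use Markov's inequality. Under any exchangeable law,

$$\|m_n-m_{Q,a}\|<\delta\quad\text{with probability at least }1-\delta/2.\tag{9}$$

Let $E=\{m_n\in\Gamma\}$, and assume $P^n(E)>0$. The event $E$ is invariant under permutations, so $\mathbb Q=P^n(\cdot\mid E)$ is exchangeable. Let $Q_i$ be the conditional law of $Z_n$ given $Z_1,\dots,Z_i$ under $\mathbb Q$. It is also the conditional law of $Z_{i+1}$. By convexity, $\mathbf E_{\mathbb Q}I(Q_i,P)$ is nondecreasing in $i$. The chain rule gives

$$-\log P^n(E)=I(\mathbb Q,P^n)=\sum_{i=0}^{n-1}\mathbf E_{\mathbb Q}I(Q_i,P)\ge(n-j)\,\mathbf E_{\mathbb Q}I(Q_j,P).$$

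By (9), $m_{Q_j,a}\in\Gamma^\delta$ with $\mathbb Q$-probability at least $1-\delta/2$. The right side is therefore at least $(1-\delta/2)^2nI_a(\Gamma^\delta)$, which proves (7).

For (8), take any $Q$ with $m_{Q,a}\in\Gamma$. Applying (9) to $Q^n$ gives $Q^n\{m_n\in\Gamma^\delta\}\ge1-\delta$, and (3) finishes the proof. □

## 3. The $L_1$ error in metric spaces

**Theorem 2.** *Fix $\mu$ and a sequence satisfying (2). Suppose that $\mathbf EL_n\to0$ for every distribution under which the law of $X$ is equivalent to $\mu$ and $Y=\pm1$ is a function of $X$. Then $e(P,\varepsilon)>0$ for every $\varepsilon>0$ and every $P$ on $S\times[-1,1]$ with marginal $\mu$.*

**Proof.** Define

$$T_af(z)=\frac1a\int\chi_{\mu,a}(z,x)f(x)\,\mu(dx),$$

so that $m_{P,a}=T_am$. If $Q\ll P$, then (6) with $\chi=\chi_{\mu,a}(z,\cdot)$ and $c=0$ gives

$$|m_{Q,a}-m_{P,a}|\le2T_af_Q,\qquad f_Q(x)=\mathbf E_P\big(|dQ/dP-1|\ \big|\ X=x\big).\tag{10}$$

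We first show that $(T_{a_n}f)_n$ is bounded in $\mu$-probability for each $0\le f\in L_1(\mu)$. Suppose not. Each $T_{a_n}f$ is a bounded function, so there is $c>0$ such that, for every $K$, $\mu\{T_{a_n}f>K\}>c$ for infinitely many $n$.

Choose $K_0$ so that $E=\{f>K_0\}$ has $\mu(E)<c/2$. Necessarily $\mu(E)>0$. Put $\tilde f=f1_E/\int_Ef\,d\mu$. Let $Q$ have marginal $d\nu=\frac13(1+2\tilde f)\,d\mu$, with $Y=1$ on $E$ and $Y=-1$ elsewhere.

For infinitely many $a=a_n$, the set $\{T_a\tilde f>1\}\setminus E$ has $\nu$-measure at least $c/6$. At a point $z$ of this set, $\int\chi_{\mu,a}(z,\cdot)\,d\nu>a$, so $\chi_{\nu,a}(z,\cdot)\le\chi_{\mu,a}(z,\cdot)$. Hence

$$\int_{E^c}\chi_{\nu,a}(z,\cdot)\,d\nu\le a/3,\qquad m_{Q,a}(z)\ge1/3.$$

By Lemma 1, under $Q^n$ the rule misclassifies such a $z$ with probability tending to one, uniformly in $z$. This contradicts the hypothesis.

The operators $T_{a_n}$ are thus a pointwise bounded family of continuous linear maps from $L_1(\mu)$ to the space $L_0(\mu)$ of convergence in probability. By the Banach–Steinhaus theorem (Theorem 2.6 in Rudin, 1991), they are equicontinuous.

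For bounded continuous $f$ we have $T_{a_n}f\to f$ on the support of $\mu$. Such $f$ are dense in $L_1(\mu)$, so $T_{a_n}m\to m$ in probability, and by boundedness in $L_1(\mu)$.

If $I(Q_n,P)\to0$ along a subsequence, then $\|f_{Q_n}\|\to0$ by Pinsker's inequality. Equicontinuity and (10) give $\|m_{Q_n,a_n}-m\|\to0$ along that subsequence. Therefore

$$\liminf_nI_{a_n}(\{h:\|h-m\|>\varepsilon/2\})>0,$$

and (7) with $\delta<\min(1,\varepsilon/2)$ completes the proof. □

Together with (1) and the Borel–Cantelli lemma, this gives the following.

**Corollary 1.** *For a complete separable metric space and a sequence satisfying (2), the following are equivalent:*

1. *$\mathbf EL_n\to L^*$ for all distributions with $Y=\pm1$;*
2. *$L_n\to L^*$ a.s. for all distributions with $Y=\pm1$;*
3. *$e(P,\varepsilon)>0$ for all $P$ on $S\times[-1,1]$ and all $\varepsilon>0$.*

**Remark 1.** By the last sentence of Lemma 1, the hypothesis of Theorem 2 may equally be checked with random tie-breaking. Thus the rule with averaged ties is strongly universally consistent in every complete separable space of $\sigma$-finite Nagata dimension, whether or not ties occur. Averaging matters for the conclusion. If $\mu$ is a point mass, $Y$ is a fair sign and only $k$ responses are used, deviation probabilities decay at speed $k$.

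## 4. Marginals with a density

In this section $S=\mathbb R^d$ with an arbitrary norm, and $\mathcal A$ is the class of all $P$ whose marginal has a Lebesgue density. No smoothness is assumed.

**Theorem 3.** *Assume (2).*

(i) *For $0<\varepsilon\le1/35$,*

$$\inf_{P\in\mathcal A}e(P,\varepsilon)=g(\varepsilon),\qquad\inf_{P\in\mathcal A}e^*(P,\varepsilon)=-\tfrac12\log(1-\varepsilon^2).$$

*No universally consistent estimate or rule has a larger infimum. For $\varepsilon>1/35$ and $P\in\mathcal A$, $e(P,\varepsilon)\ge\varepsilon/70$.*

(ii) *If $P\in\mathcal A$, $Y=\pm1$ and $0<\varepsilon\le\frac1{35}\int(1-m^2)\,d\mu$, then Bahadur's bound is attained:*

$$\lim_n\frac1n\log\mathbf P\{J_n>\varepsilon\}=-b(P,\varepsilon).$$

The difficulty is that an atypical design can give some sample points more than their share of influence. Lemma 2 bounds the mean square of this imbalance by a dimension-free multiple of the cost of the design.

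Write $|\cdot|$ for volume and $B(z,v)$ for the ball with center $z$ and *volume* $v$. Let $\nu$ have density $w$, and let $B(z)=B(z,v(z))$ be the smallest ball at $z$ of $\nu$-mass $a$. Fix a cube $C$ and a number $p>0$, and put $v_0=a/p$. Define

$$C'=\{z:B(z,2v_0)\subset C\},\qquad G=\{z\in C':v(z)\le2v_0\},$$

$$\ell(x)=\frac{|\{z\in G:x\in B(z)\}|}{v_0},\qquad H^2=\int_C(\sqrt w-\sqrt p)^2dx.$$

By the symmetry of the norm, $0\le\ell\le2$.

**Lemma 2.** *As $a\to0$, uniformly in $\nu$,*

$$p\,|C\setminus G|\le12H^2+o(1),\qquad\int_C(\ell-1)^2d\nu\le484H^2+o(1).$$

**Proof.** Dividing $w$ and $a$ by $p$, we may take $p=1$. For $z\in C'$ put $\bar v(z)=\min(v(z),2v_0)$ and

$$\tau(z)=|\bar v(z)/v_0-1|,\qquad h(z)^2=\frac1{v_0}\int_{B(z,2v_0)}(\sqrt w-1)^2dx.$$

The triangle inequality in $L_2(B(z,\bar v(z)))$ gives $|\sqrt{\bar v/v_0}-1|\le h$. Thus $\tau\le(1+\sqrt2)h$. Since $\int_{C'}h^2\le2H^2$,

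$$\int_{C'}\tau^2\le12H^2.\tag{11}$$

The first assertion follows because $\tau=1$ on $C'\setminus G$ and $|C\setminus C'|\to0$.

Let $C''=\{x:B(x,v_0)\subset C'\}$. For $x\in C''$,

$$\ell(x)-1=\frac1{v_0}\int_{C'}\big(1_G(z)1_{B(z)}(x)-1_{B(z,v_0)}(x)\big)\,dz.\tag{12}$$

Split $C'$ into $G_+=\{v_0\le v(z)\le2v_0\}$, $G_-=\{v_0/2\le v(z)<v_0\}$ and the remainder $G_0$.

On $G_0$ we have $\tau\ge1/2$, so the integrand in (12) is at most $2\tau(z)1_{B(z,v_0)}(x)$ in absolute value. The contribution of $G_0$ therefore has $L_2$ norm at most $2\|\tau1_{G_0}\|_2$.

On $G_\pm$ we use the method of rotations of Calderón and Zygmund (1956). For $\varphi\ge0$ and a unit vector $\omega$, put

$$M_\omega\varphi(x)=\sup_{s>0}\frac1s\int_0^s\varphi(x+t\omega)\,dt.$$

The one-sided maximal inequality of Hardy and Littlewood (1930), applied on each line, gives $\|M_\omega\varphi\|_2\le2\|\varphi\|_2$.

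In polar coordinates for the norm, $dx$ is proportional to $r^{d-1}dr\,\sigma(d\omega)$ for a probability measure $\sigma$ on the unit sphere. Between two concentric balls whose volumes differ by a factor of at most 2, the weight $r^{d-1}$ also varies by a factor of at most 2. So, if $r_0$ is the radius of $B(z,v_0)$ and $z\in G_\pm$,

$$\frac1{v_0}\int_{B(z)\triangle B(z,v_0)}\varphi\,dx\le2\tau(z)\int M_{\pm\omega}\varphi(z+r_0\omega)\,\sigma(d\omega).$$

By the Cauchy–Schwarz and Minkowski inequalities, the integral of the right side over $G_\pm$ is at most $4\|\tau1_{G_\pm}\|_2\|\varphi\|_2$. By duality, the contribution of $G_\pm$ to (12) has norm at most $4\|\tau1_{G_\pm}\|_2$.

Adding the three contributions and using (11),

$$\|\ell-1\|_{L_2(C'')}\le(4+16+16)^{1/2}\sqrt{12}\,H\le21H.$$

Finally $|\ell-1|\le1$, so

$$\|(\ell-1)\sqrt w\|_{L_2(C)}\le21H+|C\setminus C''|^{1/2}+H.$$

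Since $H$ is bounded and $|C\setminus C''|\to0$, squaring gives the second assertion. □

**Lemma 3.** *Let $P\in\mathcal A$. Let $A(x)$ and $F(x,q)$, $|q|\le1$, be bounded and measurable, with $F$ convex and uniformly Lipschitz in $q$. Suppose that $F\le0.06$ and that*

$$\ell F(x,q)+A(x)\le D(q\|m(x))+\frac{(\ell-1)^2}{2000}\tag{13}$$

*for all $x$, $q$ and $0\le\ell\le2$. Put $\kappa=-\log\int e^{-A}d\mu$ and $d\nu_0=e^{\kappa-A}d\mu$. Then for every real $t$,*

$$\limsup_n\frac1n\log\mathbf P\Big\{\int F(z,m_n(z))\,\nu_0(dz)\ge t\Big\}\le-(t+\kappa).$$

**Proof.** The functional $h\mapsto\int F(z,h(z))\,d\nu_0$ is Lipschitz in $L_1(\mu)$ on $\{|h|\le1\}$. By (7), with $\delta\downarrow0$, it suffices to show for each $K<\infty$ that

$$\int F(z,m_{Q,a}(z))\,d\nu_0\le I(Q,P)-\kappa+o(1)\quad\text{as }a\to0,\tag{14}$$

uniformly over $I(Q,P)\le K$.

Fix $\xi>0$. Take a fine dyadic grid in a large box, and let $C_i$ be its cubes of positive $\nu_0$-measure. Put $p_i=\nu_0(C_i)/|C_i|$, and let $F_i$ be the $\nu_0$-average of $F(x,\cdot)$ over $C_i$. Each $F_i$ is convex and at most $0.06$. Define

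$$\zeta(x)=\sup_q|F(x,q)-F_i(q)|\ \text{ on }C_i,\qquad\zeta(x)=1\ \text{ off }\textstyle\bigcup_iC_i.$$

By martingale convergence and the Lipschitz condition, the grid can be chosen so that $\int\zeta\,d\nu_0\le\xi$ and $\sum p_i1_{C_i}$ is within $\xi$ of the density of $\nu_0$ in $L_1(dx)$.

The divergence $I(\nu,\nu_0)$ is bounded on $\{I(Q,P)\le K\}$, and for every $s>0$,

$$s\int\zeta\,d\nu\le I(\nu,\nu_0)+\log\int e^{s\zeta}d\nu_0.$$

Hence $\int\zeta\,d\nu\to0$ as $\xi\to0$, uniformly in $Q$. Below, $o_\xi$ denotes terms that tend to zero with $\xi$, uniformly in $Q$ and $a$.

Apply Lemma 2 to each pair $(C_i,p_i)$, obtaining $G_i,\ell_i,H_i$. For $z\in G_i$ we have $B(z)\subset C_i$, and Jensen's inequality gives

$$F_i(m_{Q,a}(z))\le\frac1a\int_{B(z)}F_i(m_Q)\,d\nu.$$

Integrating over $z$,

$$p_i\int_{C_i}F_i(m_{Q,a})\,dz\le\int_{C_i}\ell_iF_i(m_Q)\,d\nu+0.06\,p_i|C_i\setminus G_i|.$$

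Sum over $i$, replace $F_i$ by $F$, and use (13) and Lemma 2. The left side of (14) is then at most

$$\int\big(D(m_Q\|m)-A\big)\,d\nu+\Big(0.72+\frac{484}{2000}\Big)\sum_iH_i^2+o_\xi+o(1).$$

The coefficient of the sum is less than one. The squared Hellinger distance is at most the I-divergence, so

$$\sum_iH_i^2\le I(\nu,\nu_0)+o_\xi=I(\nu,\mu)-\kappa+\int A\,d\nu+o_\xi.$$

Lastly, $I(\nu,\mu)+\int D(m_Q\|m)\,d\nu\le I(Q,P)$. This follows from data processing, on replacing $Y$ by a random sign with mean $Y$. Letting $a\to0$ and then $\xi\to0$ proves (14). □

**Proof of Theorem 3.** For $t\ge0$ put

$$\Lambda_m(t)=\sup_q\{t|q-m|-D(q\|m)\}=t|m|+\log(\cosh t-|m|\sinh t).$$

Indeed, the supremum is the larger of the two cumulant functions of $\pm(Y-m)$ for a sign $Y$ of mean $m$, and $\tanh(t|m|)\ge|m|\tanh t$ identifies the larger one.

For $\alpha,t>0$, differentiation in $\Delta$ gives

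$$\sup_{\Delta<\coth t}\{\alpha\Delta+\log(\cosh t-\Delta\sinh t)\}=\alpha\coth t-1+\log\frac{\sinh t}\alpha,\tag{15}$$

with the maximum at $\Delta=\coth t-1/\alpha$. The product formula for $\sinh$ and the partial fraction expansion of $\coth$ give, term by term,

$$\Big(\log\frac{\sinh t}t\Big)''\le\frac13,\qquad(t\coth t)''\le\frac23.\tag{16}$$

(a) *The $L_1$ error in (i).* By (15) with $\alpha=t$,

$$\Lambda(t):=\sup_m\Lambda_m(t)=t\coth t-1+\log\frac{\sinh t}t.$$

This is the Legendre transform of the convex function $g$ (cf. Fedotov et al., 2003), and $\Lambda''\le1$ by (16). We have $\Lambda'(0)=0$ and $\Lambda'(0.03)>0.0299>1/35$. So for $\varepsilon\le1/35$ there is $\lambda\in[\varepsilon,0.03]$ with $\Lambda'(\lambda)=\varepsilon$, and then $g(\varepsilon)=\lambda\varepsilon-\Lambda(\lambda)$.

Take $F(x,q)=\lambda(|q-m(x)|-\varepsilon)$. Then $F\le0.06$ and

$$\ell F-D(q\|m)\le\Lambda(\lambda\ell)-\lambda\ell\varepsilon\le-g(\varepsilon)+\lambda^2(\ell-1)^2/2.$$

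Lemma 3 applies with $A\equiv g(\varepsilon)$ and $\nu_0=\mu$. It yields

$$e(P,\varepsilon')\ge g(\varepsilon)+\lambda(\varepsilon'-\varepsilon)\qquad(\varepsilon'\ge\varepsilon).$$

In particular $e(P,\varepsilon)\ge g(\varepsilon)$. Taking $\varepsilon=1/35$ and using $g(\varepsilon)\ge\varepsilon^2/2$ gives $e(P,\varepsilon')\ge\varepsilon'/70$.

For the converse, use (4) with $Y=\pm1$, $\nu=\mu$, and constant $m$ and $m_Q$. Since $g$ is continuous, the infimum is at most $g(\varepsilon)$ for every universally consistent estimate. This includes $m_n$, for instance by Theorem 4 below.

(b) *The excess risk in (i).* Put

$$\beta=\operatorname{artanh}\varepsilon,\qquad\lambda=\frac\varepsilon{1-\varepsilon^2}=\sinh\beta\cosh\beta,\qquad A=-\tfrac12\log(1-\varepsilon^2).$$

Then $\varepsilon\le\beta\le\lambda\le0.03$. Let $s(x)\in\{-1,1\}$ be the sign of $m(x)$, and take

$$F(x,q)=\max\{0,\ \lambda|m(x)|-\beta s(x)q\}-\lambda\varepsilon.$$

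We have $F\le0.06$. By (1), $L_n-L^*>\varepsilon$ implies $\int F(z,m_n(z))\,d\mu\ge0$.

We check (13) for the two terms of the maximum. For the first, $A\le\lambda\varepsilon/2$ gives

$$-\ell\lambda\varepsilon+A\le\lambda\varepsilon(1-2\ell)/2\le\lambda^2(\ell-1)^2/2.$$

For the second, maximizing over $q$ and then using (15) gives

$$\ell(\lambda|m|-\beta sq)-D(q\|m)\le\Psi(\ell):=\lambda\ell\coth(\beta\ell)-1+\log\frac{\sinh(\beta\ell)}{\lambda\ell},$$

where $\Psi$ is extended to $\ell=0$ by continuity. Direct computation shows that $\Psi(1)=\lambda\varepsilon-A$ and $\Psi'(1)=\sinh^2\beta=\lambda\varepsilon$. By (16), $\Psi''\le\lambda^2$. Hence

$$\Psi(\ell)-\ell\lambda\varepsilon+A\le\lambda^2(\ell-1)^2/2.$$

Thus (13) holds, and Lemma 3 gives $e^*(P,\varepsilon)\ge A$.

For the converse take $m\equiv\Delta>\varepsilon$, $\nu=\mu$ and $m_Q\equiv-\xi<0$. Under $Q^n$, a consistent rule predicts $-1$ on a set whose measure tends to one in probability. Its excess risk under $P$ then tends to $\Delta$. By (3) its rate at $P$ is at most $D(-\xi\|\Delta)$, which tends to $A$ as $\xi\downarrow0$ and $\Delta\downarrow\varepsilon$.

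(c) *Proof of (ii).* We have

$$\frac{1-m^2}{\cosh^2t}\le\Lambda_m''(t)=\frac{1-m^2}{(\cosh t-|m|\sinh t)^2}\le1.$$

So $t\exp\{\Lambda_m(t)-t\Lambda_m'(t)\}$ is strictly increasing on $(0,1)$ and lies between $te^{-t^2/2}$ and $t$. For $0<\gamma\le0.029$, let $t(x)\in[\gamma,0.03]$ be the point at which it equals $\gamma$ when $m=m(x)$. Put

$$\Delta(x)=\Lambda'_{m(x)}(t(x)),\qquad A(x)=t(x)\Delta(x)-\Lambda_{m(x)}(t(x)),\qquad\varepsilon(\gamma)=\int\Delta\,d\mu.$$

The function $\varepsilon(\gamma)$ is continuous and strictly increasing, with $\varepsilon(0+)=0$ and $\varepsilon(0.029)>\frac1{35}\int(1-m^2)\,d\mu$. Choose $\gamma<0.029$ with $\varepsilon(\gamma)=\varepsilon$.

Let $F(x,q)=t(x)(|q-m(x)|-\Delta(x))$. Condition (13) follows from $\Lambda_m''\le1$ as in (a). Since $t(x)e^{-A(x)}=\gamma$,

$$\int F(z,m_n(z))\,d\nu_0=\gamma e^{\kappa}(J_n-\varepsilon).$$

Lemma 3 therefore gives $e(P,\varepsilon)\ge\kappa=\kappa(\gamma)$.

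Let $Q_\gamma$ have marginal $\nu_0$ and $Y=\pm1$, with regression function the maximizer in the definition of $\Lambda_{m(x)}(t(x))$. Then $|m_{Q_\gamma}-m|=\Delta$ and $D(m_{Q_\gamma}\|m)=A$, so

$$\|m_{Q_\gamma}-m\|=\varepsilon(\gamma),\qquad I(Q_\gamma,P)=\int(\kappa-A)\,d\nu_0+\int A\,d\nu_0=\kappa(\gamma).$$

Using $Q_{\gamma'}$ with $\gamma'\downarrow\gamma$ shows that $b(P,\varepsilon)\le\kappa(\gamma)$. Together with (4), this proves (ii). □

**Remark 2.** The threshold $1/35$ has not been optimized, and we have not determined the exact rates above it. Some restriction is needed for $g$ to be the answer. Take $Y=\pm1$, with $m=-1/2$ and $m_Q=1/2$ on a set of $\mu$-measure $1/2$, and with $m=-0.99$ and $m_Q=1$ on its complement. Let the $\nu$-measure of the complement tend to zero. This gives $b(P,1.49)\le\log2+\frac12\log3<1.243$. On the other hand, the bound $g(\varepsilon)\ge\varepsilon^2/2+\varepsilon^4/36$ (see Remark 1 in Beirlant et al., 2001) gives $g(1.49)>1.246$.

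## 5. Arbitrary marginals

Again let $S=\mathbb R^d$ with an arbitrary norm. Its *strict kissing number* $N$ is the largest number of unit vectors with pairwise distances greater than one. Always $N\ge2$, and $N=2^d$ for the maximum norm. For the Euclidean norm, the standard bounds on spherical codes give $2^{0.2d}\le N\le2^{0.41d}$ for large $d$ (Chapter 1 in Conway and Sloane, 1999). In comparison, the factor $\gamma_d^2$ in (5) is at least $4^{(1+o(1))d}$.

**Theorem 4.** *Assume (2). For every $P$ and every $\varepsilon>0$,*

$$e(P,\varepsilon)\ge\frac{\varepsilon^2}{100N}.$$

*Conversely, there is a nonatomic $\mu$, depending on the norm and on $(k_n)$, such that for each $0<\varepsilon\le1/6$ the law $P$ with marginal $\mu$, $Y=\pm1$ and $m\equiv2\varepsilon$ satisfies*

$$e(P,\varepsilon)\le e^*(P,\varepsilon)\le\frac{72\,\varepsilon^2}N.$$

For $f\ge0$, let $Mf(z)$ be the supremum of the $\mu$-averages of $f$ over closed balls of positive measure centered at $z$. The next lemma is known (Aldaz, 2021). We include its short proof.

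**Lemma 4.** *For $s>0$, $\mu\{Mf>s\}\le N\int f\,d\mu/s$.*

**Proof.** Write $\bar B_r(z)$ for the closed ball of radius $r$. Let $E_\xi$ be the set of $z\in\bar B_{1/\xi}(0)$ for which some $r=r(z)$ satisfies

$$\int_{\bar B_r(z)}f\,d\mu>s\,\mu(\bar B_{r+\xi}(z)).$$

These sets increase to $\{Mf>s\}$ as $\xi\downarrow0$. Take a finite $\xi$-net in $E_\xi$. Go through it in order of decreasing $r(z)$, and keep a ball if its center is not yet covered. The kept balls, with radii increased by $\xi$, cover $E_\xi$.

It remains to see that a point $x$ lies in at most $N$ kept balls. Suppose it lies in two of them, with centers $z,z'$ at distances $r\ge r'$ from $x$. Then $\rho(z,z')>r$, so $r'>0$. If $\omega,\omega'$ are the unit vectors from $x$ toward $z,z'$, then

$$r<\rho(z,z')\le r-r'+r'\rho(\omega,\omega').$$

Thus $\rho(\omega,\omega')>1$, as required. □

**Proof of Theorem 4.** For $Q\ll P$ put

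$$u(x)^2=\mathbf E_P\big((\sqrt{dQ/dP}-1)^2\ \big|\ X=x\big),\qquad t=\sqrt{M(u^2)}.$$

Then $\int u^2d\mu\le I(Q,P)$ and $f_Q\le2u+u^2$. An average over a soft ball is a convex combination of averages over an open and a closed ball, so $T_af\le Mf$ for $f\ge0$. By (10),

$$|m_{Q,a}-m_{P,a}|\le\min\{2,\ 4t+2t^2\}\le5t.$$

Lemma 4 now gives

$$\|m_{Q,a}-m_{P,a}\|\le5\int_0^\infty\min\{1,NI(Q,P)/s^2\}\,ds=10\sqrt{NI(Q,P)}.$$

Lemma 4 also makes the $T_a$ equicontinuous from $L_1(\mu)$ to $L_0(\mu)$, so $\|m_{P,a}-m\|\to0$ as in the proof of Theorem 2. The first assertion follows from (7) on letting $\delta\downarrow0$.

For the converse we construct $\mu$ on a Cantor set. Fix unit vectors $\omega_1,\dots,\omega_N$ with pairwise distances greater than one. A *star* consists of a hub $c$ and the leaves $c+r\omega_1,\dots,c+r\omega_N$, for some $r>0$.

Suppose that the current stage consists of $K$ disjoint closed balls, each assigned mass $1/K$. Choose $n$ larger than at all earlier stages, and so large that for some integer $K'$,

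$$p=\frac1{KK'(N+1)}\in[a_n/2,\ 2a_n/3].$$

Inside each ball place $K'$ stars, far apart in comparison with their size. Replace every hub and leaf by a small ball of mass $p$. Choose the radii so small that, seen from any point of a leaf ball, the whole of that ball comes first, then the whole of its hub ball, and only then any other ball. These small balls form the next stage. Letting the radii tend to zero, we obtain a nonatomic $\mu$ with the assigned masses.

Let $m\equiv\Delta=2\varepsilon\le1/3$. At a given stage, let $Q$ have marginal $\mu$ and $Y=\pm1$, with $m_Q=-3\Delta$ on the hub balls and $m_Q=\Delta$ elsewhere. Bounding the I-divergence by the $\chi^2$-divergence,

$$I(Q,P)=\frac{D(-3\Delta\|\Delta)}{N+1}\le\frac{16\Delta^2}{(1-\Delta^2)(N+1)}\le\frac{72\,\varepsilon^2}N.$$

For $z$ in a leaf ball, the soft ball of mass $a_n$ takes mass $p$ from that leaf and mass $a_n-p\in[a_n/3,p]$ from its hub. Hence $m_{Q,a_n}\le-\Delta/3$ on the leaf balls, whose total measure is $N/(N+1)\ge2/3$.

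If $\|m_n-m_{Q,a_n}\|<\delta$, then $m_n<0$ on a set of measure at least $2/3-3\delta/\Delta$. In that case

$$L_n-L^*\ge4\varepsilon/3-3\delta>\varepsilon\qquad\text{for }\delta<\varepsilon/9.$$

Apply (8) with $\Gamma=\{m_{Q,a_n}\}$ along the chosen values of $n$, and let $\delta\downarrow0$. □

**Remark 3.** The construction exploits hubs, that is, points which are neighbors of unusually many others. Hubs are known empirically (Radovanović et al., 2010), and related configurations occur in examples of inconsistency in infinite dimension (see Collins et al., 2020).

**Remark 4.** The factor $N$ is a defect of the nearest neighbor rule that partitioning rules do not share. Consider majority vote on a partition into $K$ cells $C$, with cell means $\bar m_C$. Fix a set $W$ of cells with $\sum_W\mu(C)|\bar m_C|\ge\varepsilon$. Use Chernoff's bound with parameter $\operatorname{artanh}\bar m_C$ on each $C\in W$. The probability that all cells of $W$ vote wrongly is at most

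$$\Big(1-\sum_W\mu(C)\big(1-\sqrt{1-\bar m_C^2}\,\big)\Big)^n\le(1-\varepsilon^2)^{n/2},$$

where the last step is Jensen's inequality. There are at most $2^K$ sets $W$. So if $K=o(n)$ and the approximation error of the partitions vanishes, the rate is at least $-\frac12\log(1-\varepsilon^2)$ for every marginal. For $\varepsilon\le1/35$, Theorems 3 and 4 show that nearest neighbors match this guarantee when there is a density, and fall short by a factor of order $N$ in the worst case.
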